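\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\tr}{\top}
\newcommand{\qed}{\hfill $\square$}

\begin{document}

\title{The Run-Time Cost of Small Constraint Margins in Parallel Explicit MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many iterations a parallel explicit model predictive controller needs if it may give up only a relative margin $r$ of the maximal control invariant set. An iteration evaluates precomputed affine and piecewise affine maps. For every fixed stabilizable linear system with rational data and bounded polyhedral constraints that hold strictly at the origin, $O(\log(1/r))$ iterations with Lipschitz constant $2$ and memory polynomial in $\log(1/r)$ suffice for recursive feasibility, stability, and near-optimal cost. The constants and exponents depend on the system. Conversely, there are systems with seven states for which this iteration count is optimal up to a constant factor. Without the Lipschitz restriction, it remains optimal for this amount of memory up to a factor $\log\log(1/r)$. Finally, for every $\gamma<1$ there is a fixed system on which the existing parallel real-time iteration needs at least $r^{-\gamma}$ iterations, for all horizons, margins, and warm starts chosen before the measurement.
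\end{abstract}

\section{Introduction}

Real-time model predictive control (MPC) stops its solver after a fixed number of iterations. If state constraints are present, the remaining numerical error is usually absorbed by tightening them~\cite{Rubagotti2014,Giselsson2014}, which shrinks the domain of the controller. This tradeoff is particularly visible in parallel explicit MPC~\cite{Jiang2021}, whose online code only alternates between small explicit solution maps~\cite{Bemporad2002} and a precomputed linear map. Shi, Jiang, Oravec, and Houska~\cite{Shi2022} have extended this scheme to state constraints. For a margin of size $r$, their sufficient number of iterations is of order $\log(1/r)/\log(1/\kappa)$, where $\kappa<1$ is a convergence rate. However, $\kappa$ may depend on the margins and on the horizon, and the horizon may have to grow as the domain approaches the maximal control invariant set. Thus, it has remained open whether a logarithmic run-time is attainable, and whether less would do.

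\bigskip
\noindent
The present paper answers both questions for a fixed plant with bounded polyhedral constraints that hold strictly at the origin. Here, $r$ is the fraction by which the maximal control invariant set may be scaled down, and $L=\lceil\log_2(1/r)\rceil$.
\begin{itemize}
\item For every stabilizable plant with rational data and every integer $s\le L$, one can use $O(s\log 2s)$ iterations and memory $(Lr^{-1/s})^{O(1)}$. This interpolates between explicit and iterative MPC. At the iterative end, $O(L)$ iterations with Lipschitz constant $2$ and memory $L^{O(1)}$ suffice (Theorem~\ref{thm::upper}).
\item There is a plant for which $\overline m$ iterations of size $S$ must satisfy $\overline m\log S=\Omega(L)$. On this plant, every algorithm based on arithmetic and comparisons needs $\Omega(L)$ operations, even with unlimited memory (Theorem~\ref{thm::lower}).
\item For every $\gamma<1$ there is a plant on which the scheme from~\cite{Shi2022} needs at least $r^{-\gamma}$ iterations for small $r$. On this plant, all schemes whose iterations have a bounded Lipschitz constant need $\Omega(L)$ of them (Theorem~\ref{thm::gain}).
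\end{itemize}
The lower bounds permit any initialization that is chosen before the state is measured. The upper bound is a complexity result: its exponents depend on the plant, including its dimension, and no claim of practical speed is made.

\bigskip
\noindent
Concerning earlier upper bounds, interior point methods need on the order of $\sqrt N\log(1/\epsilon)$ Newton steps for horizon $N$ and accuracy $\epsilon$; see~\cite{Dong2020}. This amounts to $L^{3/2}$ steps here and requires online factorizations. The exact network representations of MPC laws in~\cite{Karg2020} grow with the number of regions, and the size bounds for the approximations in~\cite{Li2026} grow like a power of the inverse accuracy. Our construction combines grid refinement~\cite{Hochbaum1990}, parallel dynamic programming~\cite{Sarkka2023}, maximum-volume bases~\cite{Awerbuch2004}, and the simulation of digital circuits by continuous ones~\cite{Fearnley2023}. Our lower bounds build on polyhedral folding~\cite{BenTal2001}, the sawtooth series of the parabola~\cite{Yarotsky2017}, and the counting arguments from~\cite{Telgarsky2016,BenOr1983}. A complicated invariant set can still admit a simple controller. The additional step is to construct a plant on which the constraints alone make \emph{every} controller complicated.

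\subsection*{Outline}
Section~\ref{sec::model} defines the class of controllers. Section~\ref{sec::margins} reduces recursive feasibility to an approximation problem, which is solved in Section~\ref{sec::upper}. Section~\ref{sec::case} proves the lower bounds by analyzing a family of plants.

\subsection*{Notation}
We write $\|x\|_P^2=x^\tr Px$, denote Minkowski sums by $\oplus$, and set $\mathrm{sat}(t)=\max\{0,\min\{1,t\}\}$. Throughout, $0<r\le 1/4$ unless stated otherwise. Constants, including those in $O(\cdot)$, may depend on the plant and the cost, but on nothing else.

\section{Parallel Explicit Controllers}
\label{sec::model}

We consider a stabilizable system $x^+=Ax+Bu$ with $x\in\mathbb R^n$. The constraint sets $\mathbb X$ and $\mathbb U$ are bounded polyhedra with the origin in their interiors, and the stage cost is $\ell(x,u)=x^\tr Qx+u^\tr Ru$ with $Q,R\succ0$. Let $P$ solve the algebraic Riccati equation and let $K$ be the LQR gain. We set
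\begin{equation}
\label{eq::MPC}
\begin{aligned}
J_N(\hat x)\ \defeq\ \min_{x,u}\ &\ \|x_N\|_P^2+\sum_{k=0}^{N-1}\ell(x_k,u_k)\\
\text{s.t.}\ &\ x_0=\hat x,\quad x_{k+1}=Ax_k+Bu_k,\\
&\ (x_k,u_k)\in\mathbb X\times\mathbb U\quad(0\le k<N).
\end{aligned}
\end{equation}
The constrained infinite-horizon cost satisfies $J_\infty\ge J_N\ge\|\cdot\|_P^2$.

The maximal control invariant set $\mathbb C$ is the convex set of states from which the constraints can be satisfied forever. A controller is \emph{safe} on a set of initial states if its closed-loop trajectories from this set satisfy the constraints at all times. It has \emph{margin $r$} if it is safe on $(1-r)\mathbb C$. This measure of conservatism does not refer to a particular way of tightening constraints.

\subsection{Code lists}

An \emph{explicit map} is a continuous piecewise affine function, stored as a table of polyhedral regions and affine laws.

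\begin{definition}
An iteration consists of an affine map, followed by explicit maps that act in parallel on disjoint groups of variables, followed by another affine map. A code list is a composition of $\overline m$ iterations. Its size $S$ is the largest number of coefficients stored for one iteration. Its gain is the largest Lipschitz constant of one iteration in the maximum norm.
\end{definition}

All coefficients are fixed offline, and code lists are evaluated in exact arithmetic. Explicit MPC is the case $\overline m=1$. ReLU networks are code lists, and so are ADMM with fixed penalty and explicit stage projections, and the schemes from~\cite{Jiang2021,Shi2022}, once their initialization is fixed.

\subsection{Sensitivity of the existing scheme}
\label{sec::existing}

Let $y=(u_0,x_1,u_1,\ldots,x_N)$ and $H=\mathrm{diag}(R,Q,R,\ldots,P)$, and let $\Pi$ denote projection in the norm $\|\cdot\|_H$. The dynamics define an affine set $\mathcal D(\hat x)$ with constraint matrix $D$. Let $\mathcal Y(\hat x)$ be the product of the tightened stage constraint sets of~\cite{Shi2022}. Only its first factor,
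\[
\{u_0\in\mathbb U\mid A\hat x+Bu_0\in\mathbb Y_1\},
\]
depends on $\hat x$. Here, $\mathbb Y_1$ arises from $\mathbb X$ by moving its facets.

Given a primal-dual guess $(\bar y,\lambda)$, the scheme minimizes $\|y\|_H^2+\lambda^\tr Dy+\|y-\bar y\|_H^2$ over $\mathcal Y(\hat x)$. It then sets $\bar y^+=\Pi_{\mathcal D(\hat x)}(2y-\bar y)$ and adds the multiplier $\delta$ of this projection to $\lambda$. After $\overline m$ iterations, the component $u_0$ of $y$ is applied.

\begin{lemma}
\label{lem::lipschitz}
If two measurements $\hat x,\hat x'$ are processed with the same initialization and both decoupled problems are feasible, then
\[
\|u_0-u_0'\|_\infty\le C\,\overline m\,\|\hat x-\hat x'\|_\infty .
\]
The constant $C$ is independent of the horizon, the margins, and the initialization.
\end{lemma}

\textit{Proof.}
Put $\zeta=\bar y-\frac12H^{-1}D^\tr\lambda$. We have $2H(\bar y^+-2y+\bar y)+D^\tr\delta=0$, and $\zeta-\bar y$ is $H$-orthogonal to $\mathcal D(\hat x)$. Hence,
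\[
y=\Pi_{\mathcal Y(\hat x)}(\zeta/2),\qquad
\zeta^+=(2\Pi_{\mathcal D(\hat x)}-I)(2y-\zeta).
\]
Both $2\Pi_{\mathcal D}-I$ and $\zeta\mapsto 2y-\zeta=(\Pi_{2\mathcal Y}-I)(\zeta)$ are nonexpansive. Replacing $\hat x$ by $\hat x'$ translates $\mathcal D$ by an LQR trajectory of norm at most $\|\hat x-\hat x'\|_P$. The projection onto the first factor of $\mathcal Y$ is a fixed continuous piecewise affine function of its argument and of the right-hand sides, and so it changes by $O(\|\hat x-\hat x'\|_\infty)$. Thus, each iteration increases $\|\zeta-\zeta'\|_H$ by at most $O(\|\hat x-\hat x'\|_\infty)$.\qed

\section{Margins and Feasibility}
\label{sec::margins}

We fix an ellipsoid $\mathbb Z=\{x\mid\|x\|_P\le\rho\}$, $\rho>0$, with $\mathbb Z\subseteq\mathbb X$ and $K\mathbb Z\subseteq\mathbb U$. There are constants $\beta<1$ and $c_0>0$ such that $(A+BK)\mathbb Z\subseteq\beta\mathbb Z$ and $\ell(x,u)\ge c_0$ for $x\notin\mathbb Z$. We abbreviate $\theta=r/2$.

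\subsection{A logarithmic horizon}

The next lemma combines standard arguments; compare~\cite{Darup2017,Scokaert1998}.

\begin{lemma}
\label{lem::horizon}
There is a number $1\le\Gamma=O(L)$ with $J_\infty\le\Gamma$ on $(1-\theta)\mathbb C$. If $N>\Gamma/c_0$ and $J_N(x_0)\le\Gamma$, the solution of~\eqref{eq::MPC} satisfies $J_N(x_1)\le J_N(x_0)-\ell(x_0,u_0)$.
\end{lemma}

\textit{Proof.}
Choose $c>1$ with $\mathbb C\subseteq c\mathbb Z$ and set $\mathbb S_t=(1-t)\mathbb C\oplus t\mathbb Z$. By convexity, one admissible step steers any state in $\mathbb S_t$ into
\[
(1-t)\mathbb C\oplus\beta t\mathbb Z\ \subseteq\ (1-t')\mathbb C\oplus\big(c(t'-t)+\beta t\big)\mathbb Z\ \subseteq\ \mathbb S_{t'},
\]
where $t'=\min\{1,t(c-\beta)/(c-1)\}$. Starting in $\mathbb S_\theta\supseteq(1-\theta)\mathbb C$, we reach $\mathbb Z$ after $O(L)$ steps of bounded cost. This proves the first claim. If $J_N(x_0)<Nc_0$, the optimal trajectory visits $\mathbb Z$ and follows the LQR law from then on. Thus, $x_N\in\mathbb Z$, and shifting the trajectory proves the second claim.\qed

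\subsection{An auxiliary problem}

Let $N>\Gamma/c_0$ and $M=\lceil C_1\Gamma/\theta^2\rceil$ for a sufficiently large constant $C_1\ge1$. As in tube MPC~\cite{Mayne2005}, we optimize over the initial state:
\begin{equation}
\label{eq::aux}
V(y)\ \defeq\ \min_{x_0}\ M\|y-x_0\|_P^2+J_N(x_0).
\end{equation}
This problem has a unique solution for every $y$. Let $(x_0^\star,u_0^\star)$ be its first stage and put $\chi(y)=u_0^\star-Kx_0^\star$. For another large constant $C_2$, we set $\epsilon=\theta/(C_2M)$, so that $\log(1/\epsilon)=O(L)$. The dead zone $\mathrm{dz}(t)=t-\max\{-\epsilon,\min\{\epsilon,t\}\}$ is applied componentwise.

\begin{lemma}
\label{lem::loop}
Let $\|\tilde\chi-\chi\|_\infty\le\epsilon$ on $2\mathbb X$. Then the feedback
\begin{equation}
\label{eq::feedback}
u=Kx+(1-\theta)\,\mathrm{dz}\big(\tilde\chi(x/(1-\theta))\big)
\end{equation}
has margin $r$ and equals $Kx$ near the origin. From every $x\in(1-r)\mathbb C$, the closed loop converges to the origin with total cost at most $J_\infty(x/(1-\theta))$.
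\end{lemma}

\textit{Proof.}
Write $(x,u)=(1-\theta)(y,v)$ and suppose that $V(y)\le\Gamma$. The vector $e=y-x_0^\star$ satisfies $\|e\|_P^2\le\theta^2/C_1$. Hence, $e\in\theta\mathbb X$ and $y\in2\mathbb X$. It follows that $v=u_0^\star+Ke+d$ with $\|d\|_\infty\le2\epsilon$, and that $Ke+d\in\theta\mathbb U$. Therefore,
\[
(x,u)\in(1-\theta)(1+\theta)(\mathbb X\times\mathbb U)\subseteq\mathbb X\times\mathbb U .
\]
We use $x_1^\star$ as a candidate in~\eqref{eq::aux} at $y^+=x_1^\star+(A+BK)e+Bd$. Lemma~\ref{lem::horizon} and the Riccati equation yield
\begin{align*}
V(y^+)&\le V(y)-\ell(x_0^\star,u_0^\star)-M\ell(e,Ke)+O(M\|d\|_\infty)\\
&\le V(y)-(1-\theta)\ell(y,v)+O(M\|d\|_\infty).
\end{align*}
The second line uses $(1-\theta)\ell(z+z')\le\ell(z)+\ell(z')/\theta$ and $M\ge1/\theta$.

If $y\in\mathbb Z$, then $\|x_0^\star\|_P^2\le V(y)\le\|y\|_P^2$. So $x_0^\star\in\mathbb Z$ and $\chi(y)=0$, and the dead zone gives $d=0$. Otherwise, $\ell(y,v)\ge c_0$, and the error term is at most $\theta(1-\theta)\ell(y,v)$ if $C_2$ is large. In both cases,
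\[
V(y^+)\le V(y)-(1-\theta)^2\ell(y,v)=V(y)-\ell(x,u).
\]
Initially, $y\in(1-\theta)\mathbb C$ and so $V(y)\le J_\infty(y)\le\Gamma$. Induction and summation complete the proof.\qed

\section{Parallel Explicit MPC with Logarithmic Run-Time}
\label{sec::upper}

It remains to approximate $\chi$ by a short code list. The method below keeps a window around each optimal state and a window around each optimal co-state. Neither needs to shrink by itself, but their product contracts at a prescribed rate, however the problem is conditioned.

\subsection{Primal-dual windows}

Fix an integer $1\le s\le L$ and put $\varrho=2^{\lceil L/s\rceil}$. We choose $N=O(L)$ as a multiple of $s$ and split~\eqref{eq::aux}, for $y\in2\mathbb X$, into $s$ segments of equal length. Let $f_k(\xi,\xi')\in[0,\infty]$ be the least cost of segment $k$ with end states $\xi,\xi'$. The initial penalty is part of $f_1$, and the terminal cost is part of $f_s$.

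Let $\xi_0^\star,\ldots,\xi_s^\star$ be the optimal end states. By QP duality, there are co-states $p_k^\star$ with $p_0^\star=p_s^\star=0$ such that
\begin{equation}
\label{eq::KKT}
(\xi_{k-1}^\star,\xi_k^\star)\quad\text{minimizes}\quad f_k(\xi,\xi')-p_{k-1}^{\star\tr}\xi+p_k^{\star\tr}\xi' .
\end{equation}
Compare with the zero trajectory on the first $k$ segments and with the LQR trajectory from any $\xi\in\mathbb Z$ on the others. Summing~\eqref{eq::KKT} gives $0\le V(y)\le O(M)-p_k^{\star\tr}\xi$. Hence, $\|p_k^\star\|_\infty=O(M)$.

We maintain centers $\bar\xi_k,\bar p_k$, invertible matrices $T_k$, and a number $\delta>0$ such that
\begin{equation}
\label{eq::window}
v_k^\star\defeq T_k^{-1}(\xi_k^\star-\bar\xi_k)\quad\text{and}\quad
q_k^\star\defeq\delta^{-1}T_k^\tr(p_k^\star-\bar p_k)\quad\text{lie in }[-1,1]^n
\end{equation}
for $0\le k\le s$. This holds initially with zero centers, a constant multiple of $I$ for $T_k$, and $\delta=O(M)$. In window coordinates, the segment costs are
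\[
\tilde f_k(v,w)=\delta^{-1}\big(f_k(\xi,\xi')-\bar p_{k-1}^\tr\xi+\bar p_k^\tr\xi'\big),
\]
where $\xi=\bar\xi_{k-1}+T_{k-1}v$ and $\xi'=\bar\xi_k+T_kw$. The decoupled problems are
\begin{equation}
\label{eq::decoupled}
g_k(v,w)\ \defeq\ \min_{v',w'}\ \tilde f_k(v',w')+\|v-v'\|_1+\|w-w'\|_1 .
\end{equation}
The functions $g_k$ are finite and $1$-Lipschitz in the $1$-norm. Algorithm~\ref{alg::phase} uses
\[
h=\frac1{40ns\varrho},\qquad \eta=5nsh=\frac1{8\varrho},\qquad \mathcal G=\{-1,-1+h,\ldots,1\}^n .
\]

\begin{algorithm}[htbp!]
\small
\caption{One refinement phase.}
\label{alg::phase}
\begin{enumerate}
\item \textbf{Decoupled step.} Tabulate $g_k-g_k(0,0)$ on $\mathcal G\times\mathcal G$ for all $k$. Round to the nearest multiple of $h$ and call the result $\hat g_k$.

\item \textbf{Sweep.} For $0<k<s$ and $v\in\mathcal G$, minimize over grid paths with $v_k=v$:
\[
F_k^-(v)=\min\sum_{j\le k}\hat g_j(v_{j-1},v_j),\qquad
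F_k^+(v)=\min\sum_{j>k}\hat g_j(v_{j-1},v_j).
\]

\item \textbf{Window update.} For each $0<k<s$ in parallel:
\begin{enumerate}
\item For $v,q\in\mathcal G$, compute $G=G^-+G^+$, where
\[
G^\mp(v,q)=F_k^\mp(v)\pm q^\tr v-\min_{v'\in\mathcal G}\big\{F_k^\mp(v')\pm q^\tr v'\big\}.
\]
\item Choose a minimizer $(\bar v,\bar q)$ of $G$ and set $\mathcal Q=\{q\in\mathcal G\mid G(\bar v,q)\le\eta\}$.
\item Choose an $n\times n$ matrix $E$ with maximal $|\det E|$, taking its columns from $\mathcal Q-\bar q$ and from the columns of $\eta I$.
\item Update, in this order,
\[
\bar\xi_k\leftarrow\bar\xi_k+T_k\bar v,\qquad
\bar p_k\leftarrow\bar p_k+\delta T_k^{-\tr}\bar q,\qquad
T_k\leftarrow4\eta\,T_kE^{-\tr}.
\]
\end{enumerate}

\item Set $\delta\leftarrow\delta/\varrho$.
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem::phase}
Algorithm~\ref{alg::phase} preserves~\eqref{eq::window}. Moreover, if~\eqref{eq::window} holds, the first stage $(x_0,u_0)$ of the trajectory attaining $g_1(0,0)$ satisfies
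\begin{equation}
\label{eq::accuracy}
\ell(x_0-x_0^\star,u_0-u_0^\star)\le4n\delta .
\end{equation}
\end{lemma}

\textit{Proof.}
By~\eqref{eq::KKT}, $(-q_{k-1}^\star,q_k^\star)$ is a subgradient of $\tilde f_k$ at $(v_{k-1}^\star,v_k^\star)$. Its maximum norm is at most $1$, so the supporting affine function also lies below $g_k\le\tilde f_k$. Thus, it is a subgradient of $g_k$ at the same point. By summation, the path $v^\star$ minimizes both
\[
\sum_{j\le k}g_j(v_{j-1},v_j)+q_k^{\star\tr}v_k\qquad\text{and}\qquad
\sum_{j>k}g_j(v_{j-1},v_j)-q_k^{\star\tr}v_k .
\]
Round this path and $q_k^\star$ to the grid, and let $\hat v,\hat q$ be the rounded values of $v_k^\star,q_k^\star$. Rounding the path and the tables contributes at most $(n+1)h$ per segment to $G(\hat v,\hat q)$. Each of the two linear terms contributes at most $3nh/2$. Hence,
\[
G(\hat v,\hat q)\le s(n+1)h+3nh\le\eta .
\]

The terms $\pm q^\tr v$ cancel in $G$, so $G$ is the sum of a function of $v$ and a function of $q$. Consequently, $\hat q,\bar q\in\mathcal Q$, and every $q\in\mathcal Q$ satisfies
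\[
G(\hat v,q)=G(\hat v,\hat q)+G(\bar v,q)-G(\bar v,\hat q)\le2\eta .
\]
Since $0\le G^-\le G$, the identity
\[
(q-\bar q)^\tr(\hat v-\bar v)=G^-(\hat v,q)-G^-(\bar v,q)-G^-(\hat v,\bar q)+G^-(\bar v,\bar q)
\]
shows that its left-hand side has modulus at most $3\eta$. Replacing $\hat v$ by $v_k^\star$ adds at most $nh\le\eta$. For the columns of $\eta I$, the corresponding bound is $2\eta$. Thus,
\begin{equation}
\label{eq::primal}
\|E^\tr(v_k^\star-\bar v)\|_\infty\le4\eta .
\end{equation}
By Cramer's rule and the maximality of $|\det E|\ge\eta^n$, the matrix $E^{-1}$ maps every candidate column into $[-1,1]^n$. This applies to $\hat q-\bar q$ and to the columns of $\eta I$, and so
\begin{equation}
\label{eq::dual}
\|E^{-1}(q_k^\star-\bar q)\|_\infty\le1+nh/(2\eta)\le2 .
\end{equation}
After the update, the two vectors in~\eqref{eq::window} are $E^\tr(v_k^\star-\bar v)/(4\eta)$ and $E^{-1}(q_k^\star-\bar q)/2$. By~\eqref{eq::primal} and~\eqref{eq::dual}, they lie in $[-1,1]^n$. For $k\in\{0,s\}$, the windows are unchanged and $q_k^\star=0$.

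For the second claim, let $z=(v',w')$ attain $g_1(0,0)$, and put $z^\star=(v_0^\star,v_1^\star)$ and $\pi=(-q_0^\star,q_1^\star)$. Then $\tilde f_1(z)+\|z\|_1\le\tilde f_1(z^\star)+2n$, which implies
\[
\tilde f_1(z)-\tilde f_1(z^\star)-\pi^\tr(z-z^\star)\le4n .
\]
Hence, the associated trajectory is $4n\delta$-optimal for the convex segment QP in~\eqref{eq::KKT}. The quadratic part of this QP contains $\ell(x_0,u_0)$, and~\eqref{eq::accuracy} follows.\qed

\subsection{Recursively feasible code lists}

We use the following standard fact~\cite{Hesse2002}. Sums of $t$ integers with $t$ bits, as well as products, comparisons, and integer quotients of two such integers, can be computed by threshold circuits of constant depth whose size and integer weights are polynomial in $t$. On Boolean inputs, a threshold gate is $\mathrm{sat}$ applied to an affine function. Therefore, each layer of such a circuit is one iteration.

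\begin{theorem}
\label{thm::upper}
Let the assumptions of Section~\ref{sec::model} hold, and let $A,B,Q,R,\mathbb X,\mathbb U$ be given by rational data. There is a constant $C$ such that the following code lists exist for every $0<r\le1/4$.
\begin{enumerate}
\item[a)] For every integer $1\le s\le L$, one with
\[
\overline m\le Cs\log_2(2s)\qquad\text{and}\qquad S\le(L\,r^{-1/s})^C .
\]
\item[b)] One with $\overline m\le CL$, $S\le L^C$, and gain at most $2$.
\end{enumerate}
Each of them is a static feedback with margin $r$ that asymptotically stabilizes the origin. Its closed-loop cost from $x\in(1-r)\mathbb C$ is at most $J_\infty(x/(1-r/2))$.
\end{theorem}

\textit{Proof.}
By Lemma~\ref{lem::loop}, it suffices to approximate $\chi$ within $\epsilon$ on $2\mathbb X$. The states in~\eqref{eq::aux} are bounded, and its objective is uniformly strongly convex in the first stage. Thus, rounding $y$, $P$, and $K$ to $O(L)$ digits changes $\chi$ by at most $\epsilon/2$. We run Algorithm~\ref{alg::phase} on the rounded problem. By Lemma~\ref{lem::phase}, $O(L/\log\varrho)=O(s)$ phases reduce the remaining error below $\epsilon/4$, which leaves room for rounding the output. Below, \emph{small} means at most $(L\varrho)^{O(1)}$.

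\smallskip
\emph{Number format.} For each $k$, we store $\bar\xi_k,\bar p_k,T_k,T_k^{-\tr}$ in binary over a common denominator. Since $E/h$ is an integer matrix, each phase adds $O(\log(s\varrho))$ bits. Hence, all numbers have $L^{O(1)}$ bits.

\smallskip
\emph{Decoupled step.} As a problem in the initial state and inputs of a segment,~\eqref{eq::decoupled} is a strictly convex QP with $2n$ additional absolute values. We enumerate the set of active stage constraints and the signs, in $\{-1,0,1\}$, of the arguments of the absolute values. There are $2^{O(N/s)}=\varrho^{O(1)}$ choices. For the correct choice, the minimizer solves the resulting equality constrained QP.

The online data enter this QP only through a linear cost on the two end states and at most $2n$ equations for them. For each active set, we precompute the trajectory as an affine function of that linear cost. We also enumerate the subsets of the $2n$ equations, in order to discard redundant ones. Online, it remains to solve a nonsingular system of order at most $2n$ for their multipliers, which is done by Cramer's rule. We then discard infeasible candidates, evaluate the true objective, and select the best one by comparing all pairs. Since $|\mathcal G|$ is small, Step~1 takes $O(1)$ iterations of small size.

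\smallskip
\emph{Sweep.} An affine map converts the bits of each table entry into one real variable. The functions $F_k^\mp$ are obtained from prefix and suffix products of the tables in the $(\min,+)$ algebra. A product of two tables takes one iteration of gain $2$, because the minimum of $|\mathcal G|$ numbers is an explicit map with $|\mathcal G|$ regions. Recursive doubling needs $O(\log2s)$ iterations. The results are small integer multiples of $h$, and their bits are recovered by comparison with all possible values.

\smallskip
\emph{Window update.} Step~3 consists of a constant number of arithmetic stages and selections from small lists. It takes $O(1)$ iterations of small size.

\smallskip
\emph{Reading the measurement.} Digits are discontinuous functions of $y$, so we take a median over shifted copies, as in~\cite{Fearnley2023}. Let $J=O(s)$ be the required number of digits in base $\varrho$, and put $\omega=2nJ+1$. Map each coordinate of $2\mathbb X$ affinely into $[0,1)$. Copy $i\in\{0,\ldots,\omega-1\}$ adds $i/\omega$ to this coordinate, calls the result $t_0$, and computes
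\[
d_j=\sum_{l=1}^{2\varrho}\mathrm{sat}\big(1+\omega(\varrho t_{j-1}-l)\big),\qquad t_j=\varrho t_{j-1}-d_j
\]
for $j=1,\ldots,J$. If the earlier digits are correct, all summands are Boolean and $d_j=\lfloor\varrho t_{j-1}\rfloor$, unless the fractional part of $\varrho^jt_0$ exceeds $1-1/\omega$. As $\omega$ is odd, the numbers $\varrho^ji/\omega$ are equally spaced modulo $1$. So each coordinate and digit spoils at most one copy, and at least $nJ+1$ copies read all digits correctly.

Each copy subtracts its known shift and runs the computation above. A majority of the outputs is then within $\epsilon$ of $\chi(y)$, and so is their componentwise median. Odd-even transposition sorting computes it in $\omega=O(s)$ iterations. One more iteration evaluates~\eqref{eq::feedback}. This proves~a).

\smallskip
\emph{Gain.} For~b), take $s=\lceil L/\log_2L\rceil$. Then $\overline m=O(L)$ and $S=L^{O(1)}$. The $O(L)$ iterations of the sweeps have gain at most $2$, and the other $O(s)$ iterations have gain $L^{O(1)}$. Let $\Lambda_j$ be the product of these bounds for the first $j$ iterations $\Phi_1,\ldots,\Phi_j$, with $\Lambda_0=1$. Then $\Lambda_{\overline m}=2^{O(L)}$. We replace $\Phi_j(z)$ by $\Phi_j(\Lambda_{j-1}z)/\Lambda_j$, which has gain at most $1$. Finally, $O(L)$ multiplications by factors of at most $2$ restore the output.\qed

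\section{Case Study: Lower Bounds}
\label{sec::case}

For an integer $\sigma\ge2$, let $T(a)=\min\{1,\ \sigma-1-\sigma|a|\}$. This concave function maps $[-1,1]$ onto itself. Consider the system
\begin{equation}
\label{eq::plant}
a^+=u,\qquad b^+=2\sigma b-u,\qquad c^+=2c-u+w,\qquad g^+=0
\end{equation}
with inputs $u,w$, bounds $|a|,|b|,|c|,|u|\le1$ and $|g|,|w|\le2$, and constraints
\begin{equation}
\label{eq::mixed}
u\le T(a),\qquad u+|w|\le T(a)+g .
\end{equation}
We add three states that store the previous values of $a,g,w$ and obey the same bounds. Then~\eqref{eq::mixed} becomes a polyhedral constraint on the next state. The resulting plant $\Sigma_\sigma$ has seven states, two inputs, and integer data. Its constraints hold strictly at the origin, and both unstable modes are controllable. Thus, Theorem~\ref{thm::upper} applies to it.

\subsection{The constraints determine the input}

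With $T^k$ denoting the $k$-fold composition, define
\[
\phi=\sum_{k\ge1}(2\sigma)^{-k}T^k,\qquad
\tau=\sum_{k\ge1}2^{1-k}T^k,\qquad
x(a)=(a,\phi(a),0,2,0,0,0).
\]

\begin{lemma}
\label{lem::pin}
We have $x(a)\in\mathbb C$ for all $a\in[-1,1]$. Let $p\ge1$ be an integer and $0\le r\le(2\sigma)^{-p}$. Then every infinite admissible trajectory starting at $(1-r)x(a)$ satisfies
\[
|w_0-\tau(a)|\le20\,p^2\,2^{-p}.
\]
\end{lemma}

\textit{Proof.}
From $x(a)$, apply $u_k=T^{k+1}(a)$, $w_0=\tau(a)$, and $w_k=0$ for $k\ge1$. Then $b_k=\phi(T^k(a))$, and $c_k=\sum_{i\ge0}2^{-1-i}u_{k+i}$ for $k\ge1$. Since $|\phi|\le1/3$ and $|\tau|\le2$, all constraints hold. So $x(a)\in\mathbb C$.

Put $\psi(u)=u+\phi(u)$, so that $2\sigma\phi=\psi\circ T$. If $f$ is concave and $1$-Lipschitz, then $\mathrm{id}+f$ is concave and nondecreasing, and $(2\sigma)^{-1}(\mathrm{id}+f)\circ T$ is again concave and $1$-Lipschitz. Iterating from $f=0$ shows that $\phi$ has these properties. Hence, $\psi$ is concave and nondecreasing.

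For $t=2\sigma^{-i}$ with $i\ge0$, we have $T^k(1-t)=-1+\sigma^kt$ if $1\le k\le i$, and $T^k(1-t)=-1$ if $k>i$. Moreover, $T^k(1)=-1$ for all $k\ge1$. It follows that
\begin{equation}
\label{eq::loss}
\psi(1)-\psi(1-t)=t-t\sum_{k=1}^i2^{-k}=2(2\sigma)^{-i}.
\end{equation}

Now consider any admissible trajectory from $(1-r)x(a)$. Define the reserve $e_k=\phi(a_k)-b_k$ and the slack $t_k=T(a_k)-u_k\in[0,2]$. Then $e_0\le4r/3$ and
\[
e_{k+1}=2\sigma e_k-\big[\psi(T(a_k))-\psi(u_k)\big].
\]
The bracket is nonnegative. If some $e_k$ were negative, the reserve would diverge, contradicting $|b_k|\le1$. Thus, the bracket is at most $(2\sigma)^{k+1}e_0<2(2\sigma)^{k+1-p}$. By concavity, it is at least $\psi(1)-\psi(1-t_k)$. Comparing with~\eqref{eq::loss} gives
\[
t_k\le2\sigma^{k+1-p}\qquad(0\le k<p).
\]
The deviations $d_k=|a_k-T^k(a)|$ satisfy $d_0\le r$ and $d_{k+1}\le\sigma d_k+t_k$. By induction, $d_k\le2(k+1)\sigma^{k-p}$ for $k\le p$.

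Finally, $c_0=0$ and the boundedness of $c_k$ imply $\sum_{k\ge0}2^{-k}(w_k-u_k)=0$. For $k\ge1$, we have $g_k=0$, and so $|w_k|\le t_k$ by~\eqref{eq::mixed}. Using $\sigma\ge2$ for $k<p$ and $d_{k+1}+t_k\le4$ for $k\ge p$, we obtain
\[
|w_0-\tau(a)|\le\sum_{k\ge0}2^{-k}(d_{k+1}+t_k)\le2^{-p}\Big(\sum_{k=0}^{p-1}4(k+3)+8\Big)\le20\,p^2\,2^{-p}.
\]
\qed

\bigskip
\noindent
For $\sigma=2$, the unique bounded solution of $4\phi=T+\phi\circ T$ is the parabola $\phi(a)=\frac16-\frac12a^2$, while $\tau$ is a rescaled Takagi function. Taking $r=0$ and $p\to\infty$ shows that the only safe input along this parabola is nowhere differentiable.

In what follows, $r>0$ is sufficiently small and
\begin{equation}
\label{eq::j}
p=\lfloor\log_{2\sigma}(1/r)\rfloor,\qquad j=p-\lceil\log_2(20p^2)\rceil .
\end{equation}
Let $W(a)$ be the first input $w_0$ that a controller produces at $(1-r)x(a)$. If the controller is safe from this state, Lemma~\ref{lem::pin} gives
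\begin{equation}
\label{eq::pinned}
|W(a)-\tau(a)|\le2^{-j}.
\end{equation}
Only this first input is used below. The controller may therefore have memory, with any initialization that does not depend on the measurement.

\subsection{Run-time and memory}

An algebraic computation tree is a program with real constants, the operations $+,-,\times,/,\sqrt{\ }$, and sign tests. Its length is unrestricted, and its depth is the worst-case number of executed operations. This model covers search trees as well as active-set and interior point solvers. By Ben-Or's theorem~\cite{BenOr1983}, a tree that decides membership in a subset of $\mathbb R$ with $k$ connected components has depth at least $c\log k-1$, where $c>0$ is an absolute constant.

\begin{theorem}
\label{thm::lower}
Consider $\Sigma_2$, a sufficiently small $r$, and an interval $I\subseteq[-1,1]$ of length $\Delta>0$. Let a controller be safe from all states $(1-r)x(a)$ with $a\in I$; for a controller with margin $r$, this holds with $\Delta=2$. Put
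\[
\Xi=\log_2(\Delta/\sqrt r)-2\log_2L-C,
\]
where $C$ is a sufficiently large absolute constant.
\begin{enumerate}
\item[a)] If the first input is computed by a code list, then $\overline m\log_2(2S+1)\ge\Xi$.
\item[b)] If it is computed by an algebraic computation tree, its depth is at least $\Xi/C$.
\end{enumerate}
\end{theorem}

\textit{Proof.}
For $k\ge2$, the function $T^k$ equals $1$ at odd and $-1$ at even multiples of $2^{1-k}$, and it is affine in between. Let $i=j-1\ge3$ and $h=2^{1-i}=O(L^2\sqrt r)$. We use the second difference
\[
\mathsf Df(a)=f(a)-\tfrac12\big(f(a-h)+f(a+h)\big).
\]
At odd multiples of $h$, only $T^i$ contributes to $\mathsf D\tau$, and $\mathsf D\tau=2h$. At odd multiples of $2h$, the terms with $T^i$ and $T^{i-1}$ contribute $-2h$ and $2h$, and $\mathsf D\tau=0$. By~\eqref{eq::pinned}, $|\mathsf DW-\mathsf D\tau|\le h/2$. Consequently, the set
\[
Y=\{a\mid a\pm h\in I,\ \mathsf DW(a)>h\}
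\]
has at least $\Delta/(4h)-3$ connected components.

For~a), recall that $x(a)$ is a polynomial of degree two. Suppose that the input of an iteration is such a polynomial on an interval. Each of its at most $S$ stored inequalities is tight either throughout this interval or at no more than two points. So the output has at most $2S+1$ quadratic pieces there. By induction, $W$ has at most $(2S+1)^{\overline m}$ quadratic pieces, and $\mathsf DW$ has at most three times as many. Hence, $Y$ has at most $6(2S+1)^{\overline m}$ components, which proves~a).

For~b), membership in $Y$ is decided by three runs of the controller and $O(1)$ further operations. Ben-Or's theorem applies.\qed

\bigskip
\noindent
The parameter $\Delta$ models a warm start: the bound persists if the state is known in advance up to an error of order $\Delta$. For $\Delta=2$ and $S=L^{O(1)}$, part~a) gives $\overline m=\Omega(L/\log L)$, without any restriction on the gain.

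\begin{remark}
\label{rem::sweep}
For $S$ above a sufficiently large power of $L$, Theorems~\ref{thm::upper}a) and~\ref{thm::lower}a) differ only by the factor $\log 2s$, which is spent on the sweep. Suppose that one counts as a single iteration a step that rounds at most $S$ variables to at most $S$ levels each and then performs this sweep, just as the consensus LQR problem counts as one step in~\cite{Shi2022}. Such a step multiplies the number of pieces by $O(S^2)$, so the lower bound survives up to a constant. With this convention, the worst-case number of iterations is $\Theta(1+L/\log S)$.
\end{remark}

\begin{remark}
The situation is different for input constraints alone. Let $\mathbb X=\mathbb R^n$, let $(A,B)$ be controllable, and let all eigenvalues of $A$ lie outside the closed unit disk. The states that can be kept bounded form the set $\mathbb C=\bigoplus_{k\ge1}A^{-k}(-B\mathbb U)$. A partial sum with $O(L)$ terms contains $(1-r)\mathbb C$, is control invariant, and has $L^{O(1)}$ vertices~\cite{Gritzmann1993}. Vertex interpolation~\cite{Gutman1986} keeps it invariant with a single explicit map of size $L^{O(1)}$.
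\end{remark}

\subsection{Bounded gain and the existing scheme}

\begin{theorem}
\label{thm::gain}
For every $\gamma\in(0,1)$ there is a $\sigma$ such that the following statements hold for $\Sigma_\sigma$, any fixed $Q,R\succ0$, and all sufficiently small $r$.
\begin{enumerate}
\item[a)] A code list with margin $r$ and gain at most $\Lambda>1$ has $\overline m\ge\gamma\log_\Lambda(1/r)$, regardless of its size.
\item[b)] If the scheme from Section~\ref{sec::existing} has margin $r$, then $\overline m\ge r^{-\gamma}$. This holds for every horizon, every choice of the tightened bounds, and every initialization that does not depend on the measurement.
\end{enumerate}
\end{theorem}

\textit{Proof.}
Choose $\sigma$ and $\gamma'$ with $\gamma<\gamma'<\log(\sigma/2)/\log(2\sigma)$. Let $a=-1$ and $a'=-1+2\sigma^{-j}$. Since $\phi$ is $1$-Lipschitz, the states $(1-r)x(a)$ and $(1-r)x(a')$ are at distance at most $2\sigma^{-j}$ in the maximum norm.

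We have $T^k(a')\ge-1=T^k(a)$ for all $k$, and $T^j(a')=1$. Thus, $\tau(a')-\tau(a)\ge4\cdot2^{-j}$, and~\eqref{eq::pinned} gives $W(a')-W(a)\ge2\cdot2^{-j}$. The difference quotient of the controller between the two states is therefore at least $(\sigma/2)^j$. By~\eqref{eq::j}, this exceeds $r^{-\gamma'}$ for small $r$.

For a code list, the same quotient is at most $\Lambda^{\overline m}$, which proves~a). In case~b), Lemma~\ref{lem::lipschitz} bounds it by $C\overline m$.\qed

\bigskip
\noindent
The two states in this proof are less than $r^\gamma$ apart. Hence, even a warm start that is exact for one of them does not make the scheme safe for both. Part~b) does not contradict~\cite{Shi2022}, where the constants may depend on the horizon and the margins. It shows that they cannot be chosen uniformly.

\section{Conclusions and Outlook}

For a fixed stabilizable plant with rational data and bounded polyhedral constraints that hold strictly at the origin, margin $r$ can be achieved by $O(\log(1/r))$ precomputed iterations of gain $2$ and polylogarithmic size (Theorem~\ref{thm::upper}). For bounded gain, this order is optimal in the worst case, whereas the existing parallel real-time iteration can need almost $1/r$ iterations (Theorem~\ref{thm::gain}). Larger tables can reduce the count only by a factor that is logarithmic in their size (Theorem~\ref{thm::lower}). Two questions remain open. The first is whether the factor $\log2s$ discussed in Remark~\ref{rem::sweep} can be removed for ordinary code lists. The second is whether a logarithmic iteration count is possible with memory that is also polynomial in the state dimension.

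\end{document}
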